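\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\qmin}{q_{\min}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Id}{Id}

\title{AdaBatch: A Short Convergence Proof\\ by Comparison with a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBatch, due to D\'efossez and Bach, merges the sparse gradients of a
mini-batch by averaging each coordinate over the samples that involve it. We
give a short, self-contained proof of its convergence theorem. One application
of Jensen's inequality shows that an AdaBatch step, measured in a weighted norm,
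makes at least as much expected progress as a step on a single sample, measured
in the Euclidean norm. No moment of the merged gradient has to be computed. We
obtain the original bound on the objective, with the same constants and for a
larger range of step sizes. The companion bound on the distance to the optimum
is false as printed. We prove its corrected form and show that the corrections
are necessary.
\end{abstract}

\section{Introduction}

We study stochastic gradient descent (SGD) on problems where each sample
involves few coordinates. Averaging over a mini-batch of size $B$ then divides
the update of a rare coordinate by $B$, even when only one sample contributed
to it. D\'efossez and Bach~\cite{adabatch} proposed to divide by the number of
contributing samples instead, and called this rule AdaBatch. Their main result
\cite[Theorem~2]{adabatch} shows that, on sparse enough problems, the rule keeps
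the guarantee per sample that SGD has with $B=1$.

Their proof computes the first two moments of a ratio with a binomial
denominator. The resulting bound contains a term involving the full gradient,
which needs its own smoothness argument and restricts the step size. Both steps
can be removed, and this note is organized around that observation.

\begin{itemize}
\item In Section~\ref{sec:adabatch} we compare one AdaBatch step directly with
one step on a single sample. After this comparison, the mini-batch does not
appear in the analysis again.

\item In Section~\ref{sec:convergence} we deduce the convergence theorem for
every $B$, under the step-size condition that \cite{adabatch} requires of
single-sample SGD.

\item In the same section we correct the statement of the distance bound. The
bound on the objective, on which the conclusions of \cite{adabatch} rest, is
unchanged.
\end{itemize}

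\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x^{(k)}$ for coordinate $k$
of $x\in\R^d$, $\|x\|$ for the Euclidean norm, and $\|x\|_M^2=x^TMx$. Quotients
of vectors are taken coordinate by coordinate. The support $\cS(h)\subset[d]$ of
a function $h:\R^d\to\R$ is the set of coordinates on which $h$ depends. We only
use the fact that derivatives of $h$ along the other coordinates vanish.

\subsection{Problem setup}

Let $f$ be a random convex function on $\R^d$. The goal is to minimize
$F(w):=\E[f(w)]$ from independent copies of $f$. As in \cite{adabatch}, it is
understood that $f$ and $F$ are twice continuously differentiable on the region
considered and that derivatives commute with the expectation. For a batch size
$B\ge1$, let
\[
p^{(k)}:=\mathbb{P}\{k\in\cS(f)\},\qquad
q^{(k)}:=1-(1-p^{(k)})^B,\qquad
C:=\Diag(q/p),
\]
where every $p^{(k)}$ is taken to be positive. Thus $q^{(k)}$ is the probability
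that coordinate $k$ occurs in a batch. We set $\qmin:=\min_k q^{(k)}$, which is
written $p_{\min}^{+B}$ in \cite{adabatch}. Since $p^{(k)}\le q^{(k)}\le1$,
\begin{equation}\label{eq:norms}
\qmin C^{-1}\preceq\Diag(p)\preceq C^{-1}\preceq\Id .
\end{equation}

\subsection{Related work}

\textbf{The original analysis.} The only earlier proof of the theorem that we
know of is the one in \cite{adabatch}. We take from it the norm
$\|\cdot\|_{C^{-1}}$, the projection and the averaging weights. The case $z=0$
of our comparison~\eqref{eq:comparison} is used there for SVRG
\cite[proof of Theorem~4]{adabatch}, with a reference to the moment computation.
Together with their formula for the mean, that case implies the general one.
What we add is a direct proof that needs neither moment, and its use to reduce
the SGD theorem to one sample.

\textbf{Constant step size SGD.} Our estimate for a single sample is the
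co-coercivity argument of Needell, Srebro and Ward~\cite{nsw}, whose batched
version~\cite{nw} was the model for \cite{adabatch}. Short general analyses were
later given by Gower et al.~\cite{gower} and Stich~\cite{stich}. Like Stich, we
read the distance and objective bounds off one weighted sum. These analyses
take the mean and a second-moment bound of the gradient estimate as hypotheses,
so applying them to AdaBatch leaves the moments to be worked out.

\textbf{Component averaging.} Scaling by the number of equations in which an
unknown occurs is classical for sparse linear systems~\cite{cav,drop}. So is
applying convexity of the square to the non-zero terms only. Our comparison is a
version of this idea for random counts.

\textbf{Federated learning.} Updates are rescaled by fixed inverse feature
frequencies in \cite{konecny,ding}, and \cite{ding} contains an analogue of the
upper bound in~\eqref{eq:curvature}. Random counts appear in the mean estimators
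of Jhunjhunwala et al.~\cite{jhun}, whose error is computed through binomial
sums.

\section{AdaBatch and single-sample SGD}
\label{sec:adabatch}

Given independent copies $f_1,\dots,f_B$ of $f$, let
$D_k:=\{b\in[B]:k\in\cS(f_b)\}$. The AdaBatch gradient at $w$ is
\begin{equation}\label{eq:g}
g(w)^{(k)}:=\frac{1}{|D_k|}\sum_{b\in D_k}f_b'(w)^{(k)}
\quad\text{if }D_k\ne\varnothing,
\qquad g(w)^{(k)}:=0\quad\text{otherwise.}
\end{equation}

Compared with a single sample, a batch changes the update of coordinate $k$ in
two ways. The coordinate is updated with probability $q^{(k)}$ instead of
$p^{(k)}$, and the weight $p^{(k)}/q^{(k)}$ in $\|\cdot\|_{C^{-1}}$ cancels this
exactly. When it is updated, it moves by an average of single-sample steps, and
averaging cannot increase an expected squared error. This gives, for all
$z\in\R^d$ and $\gamma>0$,
\begin{equation}\label{eq:comparison}
\E\|z-\gamma g(w)\|_{C^{-1}}^2-\|z\|_{C^{-1}}^2
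\;\le\;
\E\|z-\gamma f'(w)\|^2-\|z\|^2 .
\end{equation}
The formal statement is Lemma~\ref{lem:comparison} in the supplementary
material. The right-hand side does not depend on $B$.

\section{Convergence results}
\label{sec:convergence}

\begin{assumption}\label{ass}
There are a compact convex set $\cD\subset\R^d$ and constants $\mu,R>0$ with the
following properties.
\begin{enumerate}
\item On $\cD$, we have $F''\succeq\mu\Diag(p)$ and, almost surely,
$f''\preceq R^2\Id$.
\item Some $w_*\in\cD$ satisfies $F'(w_*)=0$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{adabatch}, without their additional condition
$F''\preceq L\Diag(p)$. We write $F_*:=F(w_*)$ and
$\sigma^2:=\E\|f'(w_*)\|^2$. We may suppose $\sigma^2<\infty$, as the bounds are
trivial otherwise. Starting from $w_0\in\cD$, the algorithm is
\begin{equation}\label{eq:algo}
w_n:=\Pi\big[w_{n-1}-\gamma g_n(w_{n-1})\big],
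\end{equation}
where $g_n$ is given by \eqref{eq:g} for a fresh batch and $\Pi$ is the
projection onto $\cD$ in the norm $\|\cdot\|_{C^{-1}}$. The rate and the
averaged iterate are
\begin{equation}\label{eq:average}
\alpha:=1-\frac{\gamma\mu\qmin}{2},\qquad
A_N:=\sum_{n\in[N]}\alpha^{N-n},\qquad
\bar w_N:=\frac1{A_N}\sum_{n\in[N]}\alpha^{N-n}w_n .
\end{equation}
Table~\ref{table} compares the original statement with our
Theorem~\ref{thm:main}, which is proved in Section~\ref{an:proof} of the
supplementary material.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|l|l|}
\hline
& \textbf{Printed in \cite[Theorem 2]{adabatch}} & \textbf{Theorem~\ref{thm:main}}\\
\hline
Step size & $\gamma(L+2R^2)\le1$ & $2\gamma R^2\le1$\\
\hline
$\E F(\bar w_N)-F_*$
& $\le\gamma^{-1}\alpha^N\|\eta_0\|^2+2\gamma\sigma^2$
& $\le\gamma^{-1}\alpha^N\|\eta_0\|_{C^{-1}}^2+2\gamma\sigma^2$\\
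\hline
Distance
& $\|\eta_N\|^2\le\alpha^N\|\eta_0\|^2+\frac{4\gamma\sigma^2}{\mu}$
& $\E\|\eta_N\|_{C^{-1}}^2\le\alpha^N\|\eta_0\|_{C^{-1}}^2
   +\frac{4\gamma\sigma^2}{\mu\qmin}$\\
\hline
\end{tabular}
\caption{Bounds after $N$ iterations, with $\eta_n:=w_n-w_*$.}
\label{table}
\end{table}

\paragraph{Objective.} Since $C^{-1}\preceq\Id\preceq C$, our bound implies the
printed one, and also the version with $\|\eta_0\|_C^2$ in
\cite[Table~1]{adabatch}. It concerns the average of $w_1,\dots,w_N$, as the
original statement does, whereas the summation in \cite{adabatch} controls the
average of $w_0,\dots,w_{N-1}$. The condition $w_0\in\cD$ is implicit in the
original proof and cannot be dropped (Section~\ref{an:examples}).

\paragraph{Step size.} The condition $2\gamma R^2\le1$ is the one that
\cite[Theorem~1]{adabatch} gives for plain SGD with $B=1$. The extra $L$ in the
original AdaBatch condition pays for the term $\|F'(w)\|^2_{\Diag(p)^{-1}}$ in
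the second-moment bound. That term does not arise here.

\paragraph{Distance.} The printed distance bound is false, even with an
expectation on its left-hand side. The original proof works with
$\E\|\eta_n\|^2_{C^{-1}}$, and it loses a factor $1/\qmin$ in its last line, when
a geometric series is summed. Our bound is exactly what that proof yields once
the factor is restored. Section~\ref{an:examples} shows that the factor cannot
be removed and that the weighted norm cannot be replaced by the Euclidean one.

\section{Conclusion}

The convergence theorem for AdaBatch follows from the standard estimate for one
sample and one use of Jensen's inequality per coordinate. The comparison ignores
the variance reduction obtained when a coordinate occurs several times in a
batch. That effect is discussed in \cite{adabatch}, but it is not part of the
theorem and the proof does not need it.

\appendix
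\section*{Supplementary material}

Section~\ref{an:comparison} proves the comparison and Section~\ref{an:proof}
proves the theorem. Together they form the whole argument.
Section~\ref{an:examples} only serves to justify the corrections to the
statement.

\section{Comparison with a single sample}
\label{an:comparison}

\begin{lemma}\label{lem:comparison}
If $\E\|f'(w)\|^2<\infty$, then \eqref{eq:comparison} holds for all $z\in\R^d$
and $\gamma>0$.
\end{lemma}

\begin{proof}
Fix $k$ and let $\varphi(t):=(z^{(k)}-\gamma t)^2-(z^{(k)})^2$, a convex function
with $\varphi(0)=0$. Condition on $D_k$. If $D_k$ is empty, then
$\varphi(g(w)^{(k)})=0$. Otherwise, by Jensen's inequality,
$\varphi(g(w)^{(k)})$ is at most the average of $\varphi(f_b'(w)^{(k)})$ over
$b\in D_k$. By independence, each of these $f_b$ has the law of $f$ given
$k\in\cS(f)$. Hence
\[
\E\big[\varphi(g(w)^{(k)})\big]
\le q^{(k)}\,\E\big[\varphi(f'(w)^{(k)})\,\big|\,k\in\cS(f)\big]
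=\frac{q^{(k)}}{p^{(k)}}\,\E\big[\varphi(f'(w)^{(k)})\big],
\]
where the equality holds because $\varphi(f'(w)^{(k)})=0$ when $k\notin\cS(f)$.
Multiply by $p^{(k)}/q^{(k)}$ and sum over $k$.
\end{proof}

\section{Proof of convergence}
\label{an:proof}

\begin{thm}[Convergence of AdaBatch]\label{thm:main}
Under Assumption~\ref{ass}, let $w_0\in\cD$ and $0<\gamma\le1/(2R^2)$. For all
$B\ge1$ and $N\ge1$, the iterates \eqref{eq:algo} and their average
\eqref{eq:average} satisfy
\begin{align}
\E\|w_N-w_*\|^2_{C^{-1}}
&\le\alpha^N\|w_0-w_*\|^2_{C^{-1}}+\frac{4\gamma\sigma^2}{\mu\qmin},
\label{eq:distance}\\
\E F(\bar w_N)-F_*
&\le\gamma^{-1}\alpha^N\|w_0-w_*\|^2_{C^{-1}}+2\gamma\sigma^2 .
\label{eq:objective}
\end{align}
\end{thm}

\begin{proof}
The rows and columns of $f''$ outside $\cS(f)$ vanish, so on $\cD$ we have
$x^Tf''x\le R^2\sum_{k\in\cS(f)}(x^{(k)})^2$ for all $x$. Taking expectations
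gives $F''\preceq R^2\Diag(p)$. In particular $\mu\le R^2$ and $0<\alpha<1$, and
by \eqref{eq:norms},
\begin{equation}\label{eq:curvature}
\mu\qmin C^{-1}\preceq F''\preceq R^2C^{-1}\quad\text{on }\cD .
\end{equation}

\emph{One step.} Fix $w\in\cD$ and let $\eta:=w-w_*$. Then
$f'(w)=H\eta+f'(w_*)$, where $H:=\int_0^1f''(w_*+t\eta)\,dt$ satisfies
$0\preceq 2\gamma H\preceq\Id$ and $\E[H\eta]=F'(w)$. Therefore
\[
\gamma^2\,\E\|f'(w)\|^2
\le2\gamma^2\,\E\|H\eta\|^2+2\gamma^2\sigma^2
\le\gamma\,\E[\eta^TH\eta]+2\gamma^2\sigma^2
=\gamma F'(w)^T\eta+2\gamma^2\sigma^2 .
\]
With this estimate, Lemma~\ref{lem:comparison} for $z=\eta$ gives
\begin{align*}
\E\|\eta-\gamma g(w)\|^2_{C^{-1}}
&\le\|\eta\|^2_{C^{-1}}-\gamma F'(w)^T\eta+2\gamma^2\sigma^2\\
&\le\alpha\|\eta\|^2_{C^{-1}}-\gamma\,(F(w)-F_*)+2\gamma^2\sigma^2 .
\end{align*}
The last line uses
$F'(w)^T\eta\ge F(w)-F_*+\frac{\mu\qmin}{2}\|\eta\|^2_{C^{-1}}$, which is Taylor's
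formula at $w$ with the lower bound in \eqref{eq:curvature}.

\emph{Summation.} Let $u_n:=\E\|w_n-w_*\|^2_{C^{-1}}$ and
$e_n:=\gamma\,(\E F(w_n)-F_*)$. Taylor's formula at $w_*$ and
\eqref{eq:curvature} give $0\le e_n\le\frac{\gamma R^2}{2}u_n\le u_n$. The $n$-th
batch is independent of $w_{n-1}$, and $\Pi$ does not increase the
$\|\cdot\|_{C^{-1}}$-distance to $w_*$. The one-step bound thus yields
$u_n+e_{n-1}\le\alpha u_{n-1}+2\gamma^2\sigma^2$, and by induction
\[
u_N+\sum_{n=0}^{N-1}\alpha^{N-1-n}e_n\;\le\;\alpha^Nu_0+2\gamma^2\sigma^2A_N .
\]
Dropping the sum and using $A_N\le1/(1-\alpha)=2/(\gamma\mu\qmin)$ proves
\eqref{eq:distance}. Next, since $u_N\ge e_N$ and $\alpha<1$, the left-hand side
is at least $\sum_{n\in[N]}\alpha^{N-n}e_n$. By convexity of $F$, this is at
least $\gamma A_N(\E F(\bar w_N)-F_*)$. Dividing by $\gamma A_N$ and using
$A_N\ge1$ proves \eqref{eq:objective}.
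\end{proof}

\section{Necessity of the corrections}
\label{an:examples}

Each example satisfies the assumptions of \cite{adabatch} on $f$, $F$ and
$\gamma$.

\paragraph{The factor $1/\qmin$.}
Let $d=1$, $\cD=[-1,1]$, $w_0=0$ and $\gamma\le1/3$. With probability $p$ let
$f(w)=\frac12(w-Y)^2$, where $Y$ is a uniform random sign, and otherwise let
$f=0$. Then $\mu=L=R=1$, $w_*=0$ and $\sigma^2=p$. A batch with $M\ge1$ non-zero
samples maps $w$ to $(1-\gamma)w+\gamma\bar Y\in\cD$, where $\bar Y$ is the mean
of $M$ independent signs. With $m:=\E[1/M\mid M\ge1]$,
\[
\E[w_n^2]=\big(1-q\gamma(2-\gamma)\big)\E[w_{n-1}^2]+q\gamma^2m,
\quad\text{so}\quad
\lim_{n\to\infty}\E\|w_n\|^2_{C^{-1}}
=\frac{m}{2-\gamma}\cdot\frac{\gamma\sigma^2}{\mu q}.
\]
For fixed $B$ and $p\to0$, we have $m\to1$ and $q\to0$. The last term of
\eqref{eq:distance} is therefore sharp up to an absolute constant. It cannot be
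replaced by $4\gamma\sigma^2/\mu$, in the weighted norm or in the larger
Euclidean norm. For instance, when $B=1$ and $p=1/10$, the limit exceeds
$\gamma/2$, while the printed bound equals $2\gamma/5$.

\paragraph{The weighted norm.}
Let $d=2$, $B=10$, $\cD=[-2,2]^2$ and $w_0=(2,-1)$. Let
$f(w)=\frac12(w^{(1)}+w^{(2)})^2$ with probability $1/10$, and
$f(w)=\frac1{20}(w^{(1)})^2$ otherwise. Then $F''$ is constant and positive
definite, $R^2=2$, $w_*=0$ and $\sigma=0$. Since $g(w_0)\in[0,1]^2$, the first
projection is inactive for every admissible $\gamma$. Moreover
$\E[g(w_0)]=(0.28,\,1-0.9^{10})$ and $1-0.9^{10}>0.65$, so $w_0^T\E[g(w_0)]<0$.
It follows that $\E\|w_1\|^2>\|w_0\|^2$. Thus \eqref{eq:distance} fails in the
Euclidean norm, whatever the coefficient of $\sigma^2$.

\paragraph{The starting point.}
Let $d=1$, $\cD=[-5,1]$, $\gamma=1/3$, and let
$f(w)=\frac12w^2+7\max(w-1,0)^3$ be deterministic. Then $\mu=L=R=1$, $w_*=0$,
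$\sigma=0$ and $\alpha=5/6$. From $w_0=2\notin\cD$ we get $w_1=-5$. Hence
$F(\bar w_1)-F_*=12.5$, while the right-hand side of \eqref{eq:objective}
equals $10$.

\end{document}
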